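# On enlarging the radius of convergence to half the distance between zeros: König's theorem for systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend König's theorem on the nearest zero of an analytic function to systems of equations and to a class of Fredholm operator equations in Hilbert space. One step of the resulting method solves a linear least squares problem formed from the first $m$ Fréchet derivatives, and has order at least $m+1$ at regular zeros. For polynomial systems whose complex zeros are all regular, the radius of convergence at each zero tends, as $m\to\infty$, to half the distance to the nearest other zero. No iteration can exceed this value at both members of a closest pair of zeros. For entire systems in finite dimensions, with arbitrary singularities, a single step tends to the nearest zero from almost every point whose distance from the zero set is less than a freely chosen scale parameter.

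*Mathematics Subject Classification*: 65H10, 65J15, 32B10.

*Key words and phrases*: Newton's method, radius of convergence, König's theorem, $m$th Fréchet derivative, Voronoi cell, singular zero.

## 1. Introduction

Let $E_1,E_2$ be separable complex Hilbert spaces, and let $F:D\subseteq E_1\to E_2$ be holomorphic on an open set $D$. We seek a solution of
$$F(x)=0. \tag{1}$$
Write $Z$ for the set of solutions, and call $x^*\in Z$ *regular* if $F'(x^*)$ is injective. Let $\Delta\le\infty$ be the distance from $x^*$ to $Z\setminus\{x^*\}$. The *radius of convergence* of an iteration at $x^*$ is the radius of the largest open ball $U(x^*,R)$ from every point of which the iterates exist and tend to $x^*$.

For Newton's method this radius was estimated from a Lipschitz constant of $F'$ in [16], [21], and under more general conditions in [14], [19]. Argyros [2] enlarged the estimate by using derivatives up to order $m$. This raises the question of how far $m$ derivatives can enlarge the radius. There are two obstacles. A method that inverts $F'(x)$ stops where $F'$ is singular, which may happen at a distance much smaller than $\Delta$. Moreover, balls of convergence about different zeros are disjoint, so no method has radius greater than $\Delta/2$ at both members of a closest pair.

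For one scalar equation the value $\Delta/2$ can be approached. Let $c_k$ be the Taylor coefficients of $1/F$ at $x$. König's theorem [11], [9] states that $x+c_{m-1}/c_m$ tends geometrically to the zero nearest to $x$, if that zero is unique, simple and inside the disc of analyticity. This step is Newton's for $m=1$ and Halley's for $m=2$. For polynomials its basins approach the Voronoi cells of the zeros [4], [10].

For systems there is no function $1/F$, and we know of no counterpart of these results. Traub and Woźniakowski [17] proved that the radius of interpolatory iterations grows with their order. Their step, however, is a suitable solution of a polynomial equation of high degree, and finding it is a problem of the same kind as (1). The higher-order Newton methods of [1], [18] for minimization need only a convex program per step, but their convergence theorems do not identify a limiting radius.

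We consider the following method. Let $E_1^{(k)}$ be the symmetric part of the Hilbert tensor power $E_1^{\otimes k}$, with $E_1^{(0)}=\mathbb C$. Regard $F_j(x)=F^{(j)}(x)/j!$ as a linear operator on $E_1^{(j)}$. For a sequence $y=(y_0,y_1,\dots)$ with $y_k\in E_1^{(k)}$, put
$$(L_xy)_k=\sum_{j\ge0}(F_j(x)\otimes I)y_{j+k}\in E_2\otimes E_1^{(k)},\qquad \|y\|_t^2=\sum_{k\ge0}t^{-2k}\|y_k\|^2 . \tag{2}$$
Let $Y_m$ consist of the sequences with $y_k=0$ for $k>m$. Given a scale $\rho>0$, solve the linear least squares problem
$$\sigma_m(x)=\min\{\|L_xy\|_\rho : y\in Y_m,\ y_0=1\}. \tag{3}$$
With $y$ the minimizer, set
$$G_m(x)=x+y_1,\qquad x_{n+1}=G_m(x_n)\quad(n\ge0). \tag{4}$$
At a zero we set $G_m(x)=x$. For $E_1=\mathbb C^n$, problem (3) is to minimize
$$\sum_{|\beta|\le m}\frac{|\beta|!}{\beta!\,\rho^{2|\beta|}}\Big\|\sum_{|\gamma|\le m-|\beta|}\frac{\partial^\gamma F(x)}{\gamma!}\,y_{\beta+\gamma}\Big\|^2 \tag{5}$$
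over scalars $y_\gamma$ with $y_0=1$. Thus the equations $h^\beta F(x+h)=0$ are truncated, and each monomial $h^\gamma$ is treated as an unknown.

Matrices of this kind are familiar for polynomial systems [15] and for the study of multiplicity at a known zero [6]. For $m=1$, (4) is the Levenberg–Marquardt step with parameter $\|F(x)\|^2/\rho^2$ (cf. [20]). If the terms with $|\beta|=m$ are omitted, one recovers Newton's step for $m=1$ and König's step for one scalar equation, whenever these are defined.

Section 2 treats regular zeros, in finite dimensions and for the class of operators defined there. We prove König's theorem for (4), and show that the radius is asymptotically at least $\Delta/2$ when the domain and the scale permit. For entire operators with regular zeros and slowly growing $\rho$, the radius tends to $\Delta/2$ and the basins exhaust the Voronoi cells. Section 3 removes all regularity assumptions in finite dimensions: $G_m(x)$ tends to the nearest zero for almost every $x$ such that $\overline U(x,\rho)\subset D$ and $\operatorname{dist}(x,Z)<\rho$. Section 4 contains examples. Throughout, $Z$ includes the complex zeros even when $F$ is real.

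## 2. Convergence analysis

For $0<\alpha\le\infty$, we write $F\in\mathcal T(z,\alpha)$ if $U(z,\alpha)\subseteq D$ and the following hold.

(i) Each $F_j(z)$ is bounded on $E_1^{(j)}$, and $M(z,t)\equiv\sum_{j\ge1}\|F_j(z)\|t^j<\infty$ for $t<\alpha$.

(ii) $F_1(z)$ has finite-dimensional kernel and closed range, and $F_j(z)$ is compact for $j\ge2$.

If $\dim E_1=n<\infty$, both conditions follow from $U(z,\alpha)\subseteq D$. Indeed, $\|F_j(z)\|$ exceeds $\sup_{\|h\|=1}\|F_j(z)h^{\otimes j}\|$ by a factor of at most $\binom{j+n-1}{j}^{1/2}$.

Re-expansion of the Taylor series at $x\in U(z,\alpha)$ gives
$$F\in\mathcal T(x,\alpha-\|x-z\|),\qquad M(x,t)\le M(z,t+\|x-z\|). \tag{6}$$
For $t<\alpha$, the operator $L_z$ is bounded in the norm $\|\cdot\|_t$. With $\Gamma(h)=(1,h,h^{\otimes2},\dots)$ we have
$$L_z\Gamma(h)=F(z+h)\otimes\Gamma(h)\qquad(\|h\|<t). \tag{7}$$

**Lemma 1.** *Let $F\in\mathcal T(x,\alpha)$, $\rho<\alpha$ and $F(x)\ne0$. Then (3) has exactly one minimizer. If $a\in Z$ and $s=\|a-x\|<\rho$, then*
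$$\sigma_m(x)\le M(x,\rho)(1-s^2/\rho^2)^{-1/2}(s/\rho)^{m+1}. \tag{8}$$

*Proof.* On $Y_m$ the operator $L_x$ is block triangular, with diagonal blocks $y_k\mapsto F(x)\otimes y_k$. Hence it is bounded below, which gives the first assertion.

Put $h=a-x$ and let $y\in Y_m$ be the truncation of $\Gamma(h)$. Since $F(x+h)=0$,
$$(L_xy)_k=-\sum_{j>m-k}F_j(x)h^{\otimes j}\otimes h^{\otimes k}\qquad(k\le m).$$
The terms with a given $j$ have $k\ge m+1-j$. Together they have norm at most $\|F_j(x)\|s^j(s/\rho)^{m+1-j}(1-s^2/\rho^2)^{-1/2}$. Summation over $j\ge1$ gives (8). ∎

The next lemma turns information on the location of the zeros into a lower bound for $L_z$. Its proof uses the asymptotic commutativity of the shift on symmetric Fock space [3], in the manner of the quantum de Finetti arguments of [12].

**Lemma 2.** *Let $F\in\mathcal T(z,\alpha)$ and $0<t<\alpha$. In each of the following cases there is a constant $C$ such that the stated inequality holds whenever $\|y\|_t<\infty$.*

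(a) *If $\overline U(z,t)$ contains no zero, then $\|y\|_t\le C\|L_zy\|_t$.*

(b) *If $x^*\in U(z,t)$ is regular and is the only zero in $\overline U(z,t)$, then*
$$\|y_1-y_0(x^*-z)\|\le C\|L_zy\|_t . \tag{9}$$

*Proof.* By scaling we may take $z=0$ and $t=1$. Write $L=L_0$, $F_j=F_j(0)$, and $\|\cdot\|$ for $\|\cdot\|_1$. Fix an orthonormal basis $\{e_i\}$ of $E_1$, and define contractions by
$$(S^{(j)}y)_k=y_{j+k}\in E_1^{(j)}\otimes E_1^{(k)},\qquad S_i=(e_i^*\otimes I)S^{(1)}.$$
The $S_i$ commute, and $\sum_i\|S_iy\|^2=\|y\|^2-|y_0|^2$. In coordinates,
$$(S_iy)_\gamma=y_{\gamma+e_i},\qquad (S_i^*y)_\gamma=\frac{\gamma_i}{|\gamma|}\,y_{\gamma-e_i}.$$
It follows that
$$S_iS_j^*-S_j^*S_i=\frac{\delta_{ij}I-S_j^*S_i}{k+1}\quad\text{on }E_1^{(k)}. \tag{10}$$

Let $P_N$ be the projection onto the span of $e_1,\dots,e_N$, and put $Q_N=I-P_N$. For $v\in E_2$ put $\phi_v(h)=\langle F(h),v\rangle$. The operator $\phi_v(S)\equiv(v^*\otimes I)L$ is the norm limit of $p(S_1,\dots,S_N)$, where $p$ runs through Taylor polynomials of $\phi_v\circ P_N$ and both $N$ and the degree tend to infinity. This follows from (i) and $\|v^*F_j-v^*F_jP_N^{\otimes j}\|\to0$.

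*We first show that $L$ has closed range and finite-dimensional kernel.* Otherwise there are unit vectors $y^\nu$ tending weakly to $0$ with $Ly^\nu\to0$. By (ii) there is a bounded $B:E_2\to E_1$ such that $K_1=I-BF_1$ has finite rank. Put $K_j=-BF_j$ for $j\neq1$. All the $K_j$ are compact, $\sum\|K_j\|<\infty$, and
$$(B\otimes I)L=S^{(1)}-\sum_{j\ge0}(K_j\otimes I)S^{(j)} .$$
Therefore
$$\limsup_\nu\|(Q_N\otimes I)S^{(1)}y^\nu\|\le\varepsilon_N\equiv\sum_j\|Q_NK_j\|,\qquad \varepsilon_N\to0. \tag{11}$$
By symmetry, $\|y_k-P_N^{\otimes k}y_k\|\le k\|(Q_N\otimes I)y_k\|$. So (11) and weak convergence give $\|y^\nu_k\|\to0$ for each $k$.

Let $\mathcal A$ be the unital $C^*$-algebra generated by the $S_i$. Let $\mathcal J$ consist of those $X\in\mathcal A$ whose restriction to the components of index $\ge k$ has norm tending to $0$ as $k\to\infty$. This is a closed two-sided ideal, and $\mathcal A/\mathcal J$ is commutative by (10).

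The state $X\mapsto\lim\langle Xy^\nu,y^\nu\rangle$, taken along a free ultrafilter, vanishes on $\mathcal J$. It is therefore given by a probability measure $\mu$ on the characters of $\mathcal A/\mathcal J$. A character $\chi$ determines a point $h=\sum\chi(S_i)e_i$ with $\|h\|\le1$, and $\chi(\phi_v(S))=\phi_v(h)$. By (11) and $Ly^\nu\to0$,
$$\int\|P_Nh\|^2\,d\mu\ge1-\varepsilon_N^2,\qquad \int|\phi_v(h)|^2\,d\mu=0 .$$
Let $N\to\infty$, and let $v$ run through a countable dense set. We obtain $\|h\|=1$ and $F(h)=0$ for $\mu$-almost every $\chi$. This contradicts the hypotheses.

*We now determine the kernel.* It is invariant under the $S_i$, since these commute with each $\phi_v(S)$. A joint eigenvector of the $S_i$ satisfies $y_{k+1}=h\otimes y_k$ for some $h\in E_1$. It is thus a multiple of $\Gamma(h)$ with $\|h\|<1$. By (7) it lies in the kernel only if $F(h)=0$. In case (a) the kernel is therefore trivial, and the assertion follows.

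In case (b) the only joint eigenvalue is $h=x^*$, so all the $S_i-h_i$ are nilpotent on the kernel. Suppose the kernel is larger than $\mathbb C\Gamma(h)$. Then it contains a vector $y$ with $(S_i-h_i)y=v_i\Gamma(h)$ for all $i$, where $0\ne v\in E_1$. The directional derivative $\Gamma'(h)v$ satisfies the same relations, so it differs from $y$ by a multiple of $\Gamma(h)$. Differentiating (7) we obtain
$$0=Ly=F'(x^*)v\otimes\Gamma(h),$$
contrary to regularity. Hence the kernel is $\mathbb C\Gamma(x^*)$. The bounded map $y\mapsto y_1-y_0x^*$ vanishes on it, and $L$ has closed range. This proves (9). ∎

**Lemma 3.** *Assume the hypotheses of Lemma 2(b), and let $\theta<1$. There is a constant $C$, independent of $m,x,r,\rho$, such that*
$$\|G_m(x)-x^*\|\le C\,\frac{r\,M(x,\rho)}{\sqrt{\rho^2-r^2}}\Big(\frac{\|x-x^*\|}{r}\Big)^{m+1} \tag{12}$$
*whenever $r>0$, $\|x-x^*\|\le r<\rho<\alpha-\|x-z\|$ and $\|x-z\|+r\le\theta t$.*

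*Proof.* We may assume $x\ne x^*$. Put $v=x-z$ and define
$$(\tau y)_k=\sum_{j\le k}\binom kj\operatorname{Sym}\big(v^{\otimes(k-j)}\otimes y_j\big).$$
Then $\|(\tau y)_k\|\le(\|v\|+r)^k\|y\|_r$, so
$$\|\tau y\|_t\le(1-\theta^2)^{-1/2}\|y\|_r .$$
The same bound holds for $I\otimes\tau$.

Since $\tau\Gamma(h)=\Gamma(h+v)$, formula (7) gives $L_z\tau=(I\otimes\tau)L_x$ on the vectors $\Gamma(h)$ with $\|h\|<r$. These span a dense subspace for $\|\cdot\|_r$, so the identity holds in general.

Apply (9) to $\tau y$, where $y$ is the minimizer in (3). As $(\tau y)_0=1$ and $(\tau y)_1=y_1+v$, we get
$$\|G_m(x)-x^*\|\le C\|L_xy\|_r\le C(\rho/r)^m\sigma_m(x).$$
The last inequality holds because $L_xy$ has no components of index above $m$. Now (8) gives (12). ∎

Part (a) of our first theorem is a Cauchy–Hadamard formula for the distance to $Z$. Part (b) is König's theorem for (1).

**Theorem 1.** *Let $F\in\mathcal T(x,\alpha)$ and $0<d=\operatorname{dist}(x,Z)<\rho<\alpha$.*

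(a) $\lim_{m\to\infty}\sigma_m(x)^{1/m}=d/\rho$.

(b) *If $x^*$ is a regular zero with $\|x^*-x\|=d<d'=\operatorname{dist}(x,Z\setminus\{x^*\})$, then*
$$\limsup_{m\to\infty}\|G_m(x)-x^*\|^{1/m}\le\frac{d}{\min\{d',\rho\}}<1 . \tag{13}$$

*Proof.* The upper bound in (a) follows from (8). For $t<d$, Lemma 2(a) applied to the minimizer gives
$$1\le C\|L_xy\|_t\le C(\rho/t)^m\sigma_m(x),$$
which yields the lower bound. For (b), use Lemma 3 with $z=x$ and $d<r<t<\min\{d',\rho\}$, and let $r$ tend to $\min\{d',\rho\}$. ∎

Denote by $R_m(x^*)$ the radius of convergence of (4) at $x^*$.

**Theorem 2.** *Let $x^*$ be a regular zero, $F\in\mathcal T(x^*,\alpha)$, $\rho<\alpha$, and $0<r<\min\{\Delta/2,\rho,\alpha-\rho\}$. There is $C\ge1$, independent of $m$, such that*
$$\|G_m(x)-x^*\|\le Cr\big(\|x-x^*\|/r\big)^{m+1}\qquad(\|x-x^*\|\le r). \tag{14}$$
*Hence (4) converges to $x^*$ with order at least $m+1$ if $\|x_0-x^*\|<rC^{-1/m}$, and*
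$$\liminf_{m\to\infty}R_m(x^*)\ge\min\{\Delta/2,\rho,\alpha-\rho\}. \tag{15}$$

*Proof.* We have $2r<\min\{\Delta,\alpha\}$. Apply Lemma 3 with $z=x^*$ and $2r<t<\min\{\Delta,\alpha\}$, and use $M(x,\rho)\le M(x^*,\rho+r)$. This gives (14). The other assertions follow by induction on $n$ and by letting $r$ increase. ∎

In particular, if $\alpha<\infty$ and $U(x^*,\alpha)$ contains no other zero, the choice $\rho=\alpha/2$ makes the radius asymptotically at least $\alpha/2$. For entire operators the limit can be determined exactly.

**Theorem 3.** *Let $F\in\mathcal T(0,\infty)$. Let $\rho=\rho_m\to\infty$ so slowly that $M(0,2\rho_m)\le e^{o(m)}$; for a polynomial one may take $\rho_m=m$. Let $x^*$ be a regular zero.*

(a) *Every point of the Voronoi cell*
$$V(x^*)=\{x:\|x-x^*\|<\operatorname{dist}(x,Z\setminus\{x^*\})\}$$
*has a neighborhood from which (4) converges to $x^*$ for all large $m$.*

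(b) *If all zeros are regular, then*
$$\lim_{m\to\infty}R_m(x^*)=\Delta/2 . \tag{16}$$

*Proof.* By (6), $M(x,\rho_m)\le e^{o(m)}$ uniformly on bounded sets. So for each $r<\Delta/2$, Lemma 3 gives (14) for large $m$, with $e^{o(m)}$ in place of $C$. Hence $\liminf R_m(x^*)\ge\Delta/2$. Here $\Delta>0$, because $F'(x^*)$ is injective with closed range.

For $z\in V(x^*)$, choose $\|z-x^*\|<r<t<\operatorname{dist}(z,Z\setminus\{x^*\})$. Lemma 3 shows that $G_m\to x^*$ uniformly near $z$. This proves (a).

For (b), we may assume $\Delta<\infty$. With $K_j$ as in the proof of Lemma 2, every zero satisfies $h=\sum K_jh^{\otimes j}$, and the right side is a compact map on bounded sets. Since regular zeros are isolated, a bounded set contains only finitely many zeros. So there is $b\in Z$ with $\|b-x^*\|=\Delta$.

Let $x=x^*+\lambda(b-x^*)$ with $1/2<\lambda<1$. For a zero $c\ne x^*$,
$$\|x-c\|\ge\|c-x^*\|-\lambda\Delta\ge(1-\lambda)\Delta=\|x-b\|,$$
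with equality throughout only if $c=b$. Also $\|x-x^*\|>\|x-b\|$. Thus $x\in V(b)$, and (a) applied to $b$ gives $\limsup R_m(x^*)\le\lambda\Delta$. Let $\lambda\to1/2$. ∎

**Remark 1.** Suppose $F'(x^*)$ is invertible, so that Newton's method has a ball of convergence at $x^*$. By (14), for $r'<r$ and all large $m$, a single step $G_m$ maps $U(x^*,r')$ into that ball. The radius (15) is therefore also attained by Newton's method preceded by one least squares step.

The normal equations of (3) involve complex conjugation, whereas König's step does not. The following proposition shows that conjugation cannot be avoided for systems. (For its role in questions of global convergence, see [13].) Consider
$$F_\tau(z_1,z_2)=(z_1^2-1,\ z_2-\tau z_1),$$
with zeros $\pm a_\tau=\pm(1,\tau)$. Systems with the same $|\tau|$ are unitarily equivalent. So $R_m(a_\tau)$ depends only on $|\tau|$, and by (16) it tends to $\sqrt{1+|\tau|^2}$.

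**Proposition 1.** *Let $G(\tau,z)$ be a rational map. Suppose that for every $\tau$ it is holomorphic at $(\tau,\pm a_\tau)$, and that both points $\pm a_\tau$ are attracting fixed points of $G_\tau=G(\tau,\cdot)$. Iterates are required to stay where $G$ is holomorphic. Then every circle $|\tau|=T$ contains a $\tau$ for which the radius of convergence of $G_\tau$ at $a_\tau$ is at most $2$.*

*Proof.* Suppose not. The rational maps $\phi_k(\tau,\lambda)=G_\tau^k(a_\tau+\lambda e_1)-a_\tau$ are holomorphic near
$$\{|\tau|\le T,\ \lambda=0\}\cup\{|\tau|=T,\ |\lambda|\le2\}.$$
By Hartogs' theorem they are holomorphic near the closed bidisc. By attraction and compactness, $\phi_k\to0$ uniformly on the second of these sets. The maximum principle gives $\phi_k(0,-2)\to0$. But $a_0-2e_1=-a_0$ is a fixed point, so $\phi_k(0,-2)=-2e_1$. ∎

## 3. Singular zeros

In this section $E_1=\mathbb C^n$, $E_2=\mathbb C^{n'}$, and $\rho$ is fixed. Nothing is assumed about the dimension, singularities or multiplicities of $Z$. Let $\overline U(x,\rho)\subset D$ and $0<\operatorname{dist}(x,Z)<\rho$. We consider the condition that, for some $a\in Z$ and some $0<\theta_0<1$,
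$$\|b-x\|^2\ge\|a-x\|^2+(1-\theta_0)\|b-a\|^2\qquad\text{for all }b\in Z\cap\overline U(x,\rho). \tag{17}$$
It implies that $a$ is the unique nearest zero. It holds whenever the nearest zero is unique and isolated.

**Lemma 4.** *Condition (17) holds for almost every such $x$.*

*Proof.* The function
$$\phi(x)=\|x\|^2-\operatorname{dist}(x,Z)^2=\sup_{b\in Z}\big(2\operatorname{Re}\langle x,b\rangle-\|b\|^2\big)$$
is convex on $\mathbb C^n$. By Alexandrov's theorem [7], it has a second order expansion at almost every $x$. If $a$ is a nearest zero, the gradient there is $2a$. Since also $\phi\le\|\cdot\|^2$, there is $C>1$ such that
$$\phi(x+h)\le\phi(x)+2\operatorname{Re}\langle h,a\rangle+C\|h\|^2\quad\text{for all }h .$$
For $b\in Z$ this gives
$$\|b-x\|^2-\|a-x\|^2\ge2\operatorname{Re}\langle h,b-a\rangle-C\|h\|^2 .$$
Take $h=(b-a)/C$. ∎

Let $\mathcal I$ be the sheaf of ideals generated by the components of $F$. We use two classical results.

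**(C)** (Cartan; see [8, Chs. VI–VII].) Over an open ball, every section of $\mathcal O/\mathcal I$ is the class of a holomorphic function, and every section of $\mathcal I$ has the form $AF$ with $A$ a holomorphic row vector. Over any open set, the sections of $\mathcal I$ are closed under locally uniform convergence.

**(W)** (Whitney; see [5, §8].) Let $X$ be a germ of an analytic set at $0$. The set of limits of $c_iz_i$, with $c_i>0$, $z_i\in X$ and $z_i\to0$, is the common zero set of the initial forms of the germs vanishing on $X$.

Assume (17), and normalize so that $x=0$, $\rho=1$ and $a=(s,0,\dots,0)$ with $0<s<1$. Write points as $z=(\zeta,w)\in\mathbb C\times\mathbb C^{n-1}$. Near $a$ use the coordinates $(t,u)$ given by
$$\zeta=se^t,\qquad w=\zeta u .$$
Then (17) gives $|e^t|^2(1+\theta_0|u|^2)\ge1$ on $Z$, and so
$$2\operatorname{Re}t\ge-\theta_0|u|^2\quad\text{on }Z. \tag{18}$$
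Fix $\theta_0<\theta_1<\theta<1$. Let $\mathcal I_a\subset\mathcal O_a$ be the stalk at $a$, and let $(u)$ be the ideal generated by the coordinates of $u$. Below, $m$ is large and constants do not depend on $m$.

**Lemma 5.** *The ideal $\mathcal I_a$ contains a Weierstrass polynomial $W(t,u)$ in $t$, of some degree $N$, whose roots satisfy $2|t|\le\theta_1|u|^2$ for small $u$.*

*Proof.* Let $X$ be the germ of $\{(\tau,u):(\tau^2,u)\in Z\}$, and let $K$ be its cone as in (W). By (18), $2\operatorname{Re}\tau^2\ge-\theta_0|u|^2$ on $K$. Since $K$ is invariant under complex scalars, $2|\tau|^2\le\theta_0|u|^2$ on $K$.

Choose finitely many germs $g_i$ vanishing on $X$ whose initial forms $g_i^*$ define $K$. The polynomials $g_i^*(1,u)$ have no common zero in the ball $\theta_0|u|^2<2$. By (C), $\sum b_i(u)g_i^*(1,u)=1$ there, with holomorphic $b_i$. Replace the $b_i$ by Taylor polynomials so that the sum has no zero for $\theta_1|u|^2\le2$. For a large integer $k$, put
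$$g=\sum_i\tau^{k-\deg g_i^*}\,b_i(u/\tau)\,g_i .$$
This germ vanishes on $X$. Its initial form has no zero in the cone $2|\tau|^2\ge\theta_1|u|^2$ except the origin. Near the origin the same is therefore true of $g$.

The product $g(\tau,u)g(-\tau,u)$ is a germ in $(t,u)$ that vanishes on $Z$, but not identically on $u=0$. By Rückert's Nullstellensatz a power of it lies in $\mathcal I_a$. Let $W$ be the Weierstrass polynomial of that power. ∎

For $0\le k\le N$, let $\nu_k$ be the largest integer $\nu\in[0,2k]$ such that $t^k\in\mathcal I_a+(u)^\nu$. Put
$$\kappa=\max_{0\le k\le N}(k-\nu_k/2)\ge0 . \tag{19}$$

**Lemma 6.** $\sigma_m(0)\le Cm^{-\kappa}s^m$.

*Proof.* For $\kappa=0$ use (8). Otherwise let $k$ attain the maximum in (19), and put $\nu=\nu_k<2k$. The algebra $\mathcal O_a/(\mathcal I_a+(u)^{\nu+1})$ is finite-dimensional by Lemma 5, and $t^k\ne0$ in it. Choose a linear functional $\ell$ on it with $\ell(t^k)\neq0$. It is a finite combination of derivatives at $a$, say of order at most $J$.

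For every multi-index $\gamma=(\gamma_1,\gamma')$ put
$$y_\gamma=\ell(e^{-mt}z^\gamma)=s^{|\gamma|}\,\ell\big(e^{(|\gamma|-m)t}u^{\gamma'}\big).$$
Then $L_0y=0$, because $\ell$ vanishes on $\mathcal I_a$. The number $y_0$ is a polynomial in $m$ of degree at least $k$, so $|y_0|\ge m^k/C$.

Moreover, $y_\gamma=0$ unless $|\gamma'|\le\nu$, and in that case $|\gamma|!/\gamma!\le|\gamma|^\nu$. Hence
$$\sum_{i>m}\|y_i\|^2\le C\sum_{i>m}i^\nu s^{2i}(1+i-m)^{2J}\le Cm^\nu s^{2m}.$$
Since $L_0$ is bounded, the truncation of $y/y_0$ at degree $m$ has residual at most $Cm^{\nu/2-k}s^m$. ∎

Let $\Sigma$ be the unit sphere of $\mathbb C^n$ with its normalized measure, and put $\Lambda=m^{\kappa-1/2}$.

**Lemma 7.** *Let $g=z_i-a_i$ for some $i$. There are $\delta,c_1>0$ and a neighborhood $V$ of $a$ such that, for each large $m$, there is a polynomial $q$ with the following properties, where $m_0=\lfloor\delta m\rfloor$.*

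(a) *All terms of $q$ have degree greater than $m$, and $\zeta^{m_0}$ divides $q$.*

(b) *$|q(r\xi)|\le C\Lambda(r/s)^m|\xi_1|^{m_0}$ for $\xi\in\Sigma$ and $0<r\le1$.*

(c) *On $V$ we have $g-q\equiv\varepsilon\pmod{\mathcal I}$, where $\varepsilon$ is holomorphic and $|\varepsilon|\le Ce^{-c_1m}$.*

*Proof.* Let $\sum_{k<N}b_k(u)t^k$ be the remainder of $e^{-(m+1)t}$ on division by $W$. It is the Hermite interpolant at the roots of $W$. By Lemma 5, the divided differences of order $j<N$ at these roots are at most $Cm^je^{\theta_1m|u|^2/2}$. Newton's interpolation formula therefore gives
$$|b_k(u)|\le Cm^k(1+m|u|^2)^Ne^{\theta_1m|u|^2/2}.$$

Since $g$ vanishes at $a$, we have $t^kg\in\mathcal I_a+(u)^{\mu_k}$, where $\mu_k=\min\{\nu_{k+1},\nu_k+1\}$. By (19),
$$k-\mu_k/2\le\kappa-1/2\qquad(k<N).$$
Weierstrass division in the coordinates $(\zeta-s,u)$ gives
$$t^kg\equiv\sum_{j<N}c_{kj}(u)\zeta^j\pmod{\mathcal I_a},\qquad c_{kj}(u)=O(|u|^{\mu_k}).$$
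Put $p_j=\sum_kb_kc_{kj}$. On a neighborhood of $a$ independent of $m$, and for $|u|\le\eta$ with $\eta>0$ small and fixed, we obtain
$$g\equiv(\zeta/s)^{m+1}\sum_{j<N}p_j(u)\zeta^j \pmod{\mathcal I},\qquad |p_j(u)|\le C\Lambda e^{\theta m|u|^2/2}. \tag{20}$$
Here powers of $m|u|^2$ were absorbed by passing from $\theta_1$ to $\theta$.

Choose $\delta>0$ with $\theta<1-2\delta$, and decrease $\eta$ so that $\theta\eta^2\le\delta$. Let $p_{jl}$ be the homogeneous part of $p_j$ of degree $l$. With $l_0=\lfloor\theta\eta^2m\rfloor$, set
$$q=(\zeta/s)^{m+1}\sum_{j<N}\sum_{l\le l_0}p_{jl}(w/\zeta)\,\zeta^j .$$
This polynomial satisfies (a).

For $l\le l_0$, Cauchy's estimate on $|u|^2=l/(\theta m)$ and Stirling's formula give
$$|p_{jl}(u)|^2\le C\Lambda^2(l+1)(\theta m)^l|u|^{2l}/l!\qquad(u\in\mathbb C^{n-1}).$$
At $z=r\xi$ with $\xi_1\ne0$ we have $|\xi_1|^{-2}=1+|u|^2$. With $m_1=m+1-m_0$, it follows that
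$$|\xi_1|^{2m_1}|u|^{2l}\le\binom{m_1}{l}^{-1}\le\frac{l!}{((1-2\delta)m)^l}.$$
Thus
$$|\xi_1|^{m_1}|p_{jl}(u)|\le C\Lambda\sqrt{l+1}\,\big(\theta/(1-2\delta)\big)^{l/2}.$$
This is summable in $l$, and (b) follows.

Finally, let $\varepsilon$ be the part of the sum in (20) that was omitted from $q$. For $|u|<\eta e^{-2}$ and $|t|<\theta\eta^2/2$, Cauchy's estimate on $|u|=\eta$ gives
$$|\varepsilon|\le C\Lambda e^{m|t|}e^{\theta\eta^2m/2}e^{-2(l_0+1)}\le C\Lambda e^{-\theta\eta^2m}.$$
This proves (c). ∎

**Theorem 4.** *Let $F:D\subseteq\mathbb C^n\to\mathbb C^{n'}$ be holomorphic, $\overline U(x,\rho)\subset D$, and $0<\operatorname{dist}(x,Z)<\rho$. If (17) holds, then*
$$\|G_m(x)-a\|=O(m^{-1/2})\qquad(m\to\infty). \tag{21}$$
*In particular, $G_m(x)$ tends to the nearest zero for almost every such $x$.*

*Proof.* The last assertion follows from (21) and Lemma 4. To prove (21), keep the normalization above and let $y$ be the minimizer in (3). For a power series $\phi=\sum\phi_\gamma z^\gamma$, put
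$$y(\phi)=\sum_{|\gamma|\le m}\phi_\gamma y_\gamma .$$
We must show that $y(g)=O(m^{-1/2})$ for $g=z_i-a_i$.

For a holomorphic row vector $A$ we have $y(AF)=\sum_{|\beta|\le m}A_\beta(L_0y)_\beta$. The monomials are orthogonal on $\Sigma$, and
$$\int_\Sigma|\xi^\beta|^2=\binom{|\beta|+n-1}{|\beta|}^{-1}\frac{\beta!}{|\beta|!}.$$
The Cauchy–Schwarz inequality and Lemma 6 therefore give
$$|y(AF)|\le Cm^{(n-1)/2-\kappa}(s/r)^m\Big(\int_\Sigma\|A(r\xi)\|^2\Big)^{1/2} \tag{22}$$
whenever $r\le1$ and $A$ is holomorphic near $\overline U(0,r)$.

Take $q,V,\varepsilon$ from Lemma 7. Then $y(q)=0$ by (a). We write $g-q$ as a multiple of $F$ whose size is controlled up to a constant, plus an exponentially smaller remainder.

*The main term.* Let $f$ be a component of $F$ with $f(0)\ne0$. Since $a$ is the only zero in $\overline U(0,s)$, we can choose $r\in(s,1)$ such that $Z\cap\overline U(0,r)\subset V$ and $f(\zeta,0)\ne0$ for $|\zeta|=r$.

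Approximate $1/f(\zeta,0)$ on this circle by a Laurent polynomial $b(\zeta)$, with a pole of order at most $k_0$, and put $\psi=1-bf$. If the approximation is close enough, there are $0<\omega<1$ and $C_0\ge1$ such that, at $z=r\xi$,
$$|\psi|\le1/2\quad\text{if }|\xi_1|\ge\omega,\qquad\quad |b|,|\psi|\le C_0|\xi_1|^{-k_0}\quad\text{if }\xi_1\neq0 .$$
Choose $\delta'>0$ with $k_0\delta'\le\delta/4$ and $C_0^{\delta'}\omega^{\delta/2}<1$. With $J=\lfloor\delta'm\rfloor$, write
$$q=A_1f+q\psi^J,\qquad A_1=qb\sum_{j<J}\psi^j .$$
Both $A_1$ and $q\psi^J$ are holomorphic, since $\zeta^{m_0}$ divides $q$.

Where $|\xi_1|\ge\omega$, we have $|A_1|\le C|q|$ and $|q\psi^J|\le2^{-J}|q|$. Where $|\xi_1|<\omega$, Lemma 7(b) bounds both functions by $CJ\Lambda(r/s)^mC_0^J\omega^{\delta m/2}$. Also $\int_\Sigma|\xi_1|^{2m_0}\le Cm^{1-n}$. Hence, for some $c>0$,
$$\int_\Sigma|A_1(r\xi)|^2\le C\Lambda^2(r/s)^{2m}m^{1-n},\qquad \sup_{U(0,r)}|q\psi^J|\le C(r/s)^me^{-cm}. \tag{23}$$
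We may take $c$ so small that $(r/s)e^{-c}\ge1$. By (22) and (23),
$$|y(A_1f)|\le Cm^{-\kappa}\Lambda=Cm^{-1/2}. \tag{24}$$

*The remainder.* Put $U=U(0,r)$ and
$$\tilde g=g-q\psi^J=g-q+A_1f .$$
Then $|\tilde g|\le C(r/s)^me^{-cm}$ on $U$, and $\tilde g\equiv\varepsilon\pmod{\mathcal I}$ on $V\cap U$. Fix $r'\in(s,r)$ with $r/r'<e^{c/2}$.

By (C), the map $A\mapsto AF$ takes the Fréchet space of holomorphic rows on $U$ onto the Fréchet space of sections of $\mathcal I$. By the open mapping theorem there is a compact set $K$, with $\overline U(0,r')\subset K\subset U$, such that every section $\phi$ of $\mathcal I$ can be written as
$$\phi=AF,\qquad \sup_{\overline U(0,r')}\|A\|\le C\sup_K|\phi| . \tag{25}$$

Next consider the closed space of pairs of holomorphic functions, on $U$ and on $V\cap U$ respectively, that are congruent modulo $\mathcal I$ on $V\cap U$. Since $Z\cap U\subset V$, its projection onto the second factor is surjective by (C), and hence open. So there is a holomorphic function $\hat\varepsilon$ on $U$, congruent to $\varepsilon$ on $V\cap U$, with
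$$\sup_K|\hat\varepsilon|\le Ce^{-c_1m}.$$

Now $\tilde g-\hat\varepsilon$ is a section of $\mathcal I$ over $U$. By (25), and by (22) at radius $r'$,
$$|y(\tilde g-\hat\varepsilon)|\le Cm^{(n-1)/2}(r/r')^me^{-cm},$$
which is exponentially small.

Finally, $F$ has no zero in $U(0,s)$, so $1=A_0F$ there by (C). Apply (22) to $\hat\varepsilon A_0$ at a radius $s'<s$ with $s/s'<e^{c_1/2}$. This shows that $y(\hat\varepsilon)$ is exponentially small as well. Since $y(g)=y(\tilde g)-y(A_1f)$, estimate (24) completes the proof. ∎

**Remark 2.** Theorem 4 concerns one step as $m\to\infty$. We do not claim that the iteration (4) with fixed $m$ has a ball of convergence at a singular zero.

## 4. Applications

The first two examples are the equations used in [2].

**Example 1.** Let $F(x)=e^x-1$ and $x^*=0$. For Newton's method on the real line, [2] obtains the radii $.411$ and $.480$ from two and three derivatives, against $.245$ from [21]. Here $\Delta=2\pi$, and Theorem 3 with $\rho_m=\sqrt m$ gives $R_m(0)\to\pi$. This is also the limit for König's scalar iteration.

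**Example 2.** Let $F(x,y)=(xy-1,\ xy+x-2y)$. The zeros are $(1,1)$ and $(-2,-1/2)$, and both are regular. At $(1,1)$, the radius obtained in [2] is $2/3$ in the max-norm. The derivative is singular on the line $x+2y=0$. So no method that inverts $F'$ at the current iterate has Euclidean radius above $3/\sqrt5=1.341\ldots$ With $\rho_m=m$, Theorem 3 gives
$$R_m(1,1)\to3\sqrt5/4=1.677\ldots$$

The gap can be infinite. The map $F(x,y)=(x(1+y),\ y)$ has the single, regular zero $(0,0)$, and $F'$ is singular on $y=-1$. Methods that invert $F'$ at the current iterate have radius at most $1$, whatever their order, while $R_m(0,0)\to\infty$.

**Example 3.** Consider the boundary value problem
$$-u''=g(u)+\varphi,\qquad u(0)=u(1)=0,$$
where $g(u)=\sum g_ju^j$ is entire and $\varphi\in L^2(0,1)$. Let $E_1=E_2=H_0^1(0,1)$ with norm $\|u'\|_{L^2}$. Let $\mathcal G:L^2\to H^1_0$ be the Green operator, which is compact, and put
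$$F(u)=u-\mathcal G(g(u)+\varphi).$$
Evaluation at a point $t$ is represented by a vector $k_t\in E_1$ with $\|k_t\|\le1/2$. For $y\in E_1^{(j)}$, the function $\hat y(t)=\langle y,k_t^{\otimes j}\rangle$ satisfies $\|\hat y\|_{L^2}\le2^{-j}\|y\|$. Moreover,
$$F_1(0)=I-g_1\mathcal G,\qquad F_j(0)y=-g_j\mathcal G\hat y\quad(j\ge2).$$
Hence $F\in\mathcal T(0,\infty)$. With $\rho_m$ as in Theorem 3, consider a nondegenerate solution and a starting function that is closer to it than to the set of all other complex solutions. For all large $m$, the iteration (4) converges from that function to that solution.

**Remark 3.** In $\mathbb C^n$, problem (5) has $\binom{n+m}{m}-1$ unknowns, one for each nonconstant Taylor coefficient of order at most $m$ of a component of $F$. Its size is thus polynomial in the amount of derivative information used. The constants in our theorems depend on $F$ and were obtained by compactness, so we give no general explicit bound on the required $m$. We have not treated general Banach spaces.

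## References

[1] A. A. Ahmadi, A. Chaudhry and J. Zhang, *Higher-order Newton methods with polynomial work per iteration*, Adv. Math. 452 (2024), 109808.

[2] I. K. Argyros, *On a new method for enlarging the radius of convergence for Newton's method*, Appl. Math. (Warsaw) 28 (2001), 1–15.

[3] W. Arveson, *Subalgebras of $C^*$-algebras III: Multivariable operator theory*, Acta Math. 181 (1998), 159–228.

[4] X. Buff and C. Henriksen, *On König's root-finding algorithms*, Nonlinearity 16 (2003), 989–1015.

[5] E. M. Chirka, *Complex Analytic Sets*, Kluwer, Dordrecht, 1989.

[6] B. H. Dayton, T.-Y. Li and Z. Zeng, *Multiple zeros of nonlinear systems*, Math. Comp. 80 (2011), 2143–2168.

[7] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[8] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, Amsterdam, 1990.

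[9] A. S. Householder, *The Numerical Treatment of a Single Nonlinear Equation*, McGraw-Hill, New York, 1970.

[10] B. Kalantari, *Polynomial root-finding methods whose basins of attraction approximate Voronoi diagram*, Discrete Comput. Geom. 46 (2011), 187–203.

[11] J. König, *Über eine Eigenschaft der Potenzreihen*, Math. Ann. 23 (1884), 447–449.

[12] M. Lewin, P. T. Nam and N. Rougerie, *Derivation of Hartree's theory for generic mean-field Bose systems*, Adv. Math. 254 (2014), 570–621.

[13] M. Shub and S. Smale, *On the existence of generally convergent algorithms*, J. Complexity 2 (1986), 2–11.

[14] S. Smale, *Newton's method estimates from data at one point*, in: The Merging of Disciplines, Springer, New York, 1986, 185–196.

[15] S. Telen, B. Mourrain and M. Van Barel, *Solving polynomial systems via truncated normal forms*, SIAM J. Matrix Anal. Appl. 39 (2018), 1421–1447.

[16] J. F. Traub and H. Woźniakowski, *Convergence and complexity of Newton iteration for operator equations*, J. Assoc. Comput. Mach. 26 (1979), 250–258.

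[17] —, —, *Optimal radius of convergence of interpolatory iterations for operator equations*, Aequationes Math. 21 (1980), 159–172.

[18] L. ter Voert and E. de Klerk, *Further analysis and extension of the higher-order Newton method of Ahmadi, Chaudhry, and Zhang*, arXiv:2609.01001 (2026).

[19] X. Wang, *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal. 20 (2000), 123–134.

[20] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg–Marquardt method*, Comput. Suppl. 15 (2001), 239–249.

[21] T. J. Ypma, *Affine invariant convergence results for Newton's method*, BIT 22 (1982), 108–118.
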